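# Unmixing Non-Central Limits: A Galois Correspondence for Multivariate Hermite Processes, with an Application to Ordinal Pattern Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong long-range dependence, estimators of ordinal pattern dependence converge to weighted sums of Rosenblatt variables. We ask which other non-central limits such a limit process determines. We answer this for self-similar Wick polynomials of any order in a non-degenerate multivariate fractional Gaussian noise, with arbitrary cross-covariances and memory parameters in $(0,\frac12)$. Suppose that finitely many such processes are observed and that their polynomials involve every direction of the noise. A further such process is a function of the observed path if and only if its polynomial is invariant under the compact group of linear symmetries of the model. It is then an almost sure limit of polynomial variations of the path. Moreover, the law of the observed path determines the model up to a linear change of coordinates. In particular, a sum of independent non-Gaussian Hermite processes with a common Hurst index determines a summand exactly when no other summand has the same law. We apply the results to ordinal pattern dependence for non-degenerate Gaussian increments with a common memory parameter in $(\frac14,\frac12)$. For patterns of order one, asymptotically asymmetric cross-correlations and known model parameters, the coincidence indicators alone determine the leading fluctuations of both sample variances and of the sample covariance.

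**Highlights**

- Functional dependence between multivariate Hermite processes is characterized by a compact symmetry group.
- These processes are classified in law, including mixed memory parameters.
- The Rosenblatt limit of ordinal pattern dependence of order one can be unmixed from a single path.

## 1. Introduction

Ordinal patterns record only the order of consecutive observations. They were introduced by Bandt and Pompe (2002). Their frequencies under long-range dependence were studied by Sinn and Keller (2011) and Betken et al. (2021). Schnurr (2014) proposed to measure the dependence between two series by how often their patterns coincide. The resulting estimator is asymptotically normal under short-range dependence (Schnurr and Dehling, 2017). For Gaussian increments with strong memory, Nüßgen and Schnurr (2021) showed that its limit is a linear combination of the entries of a matrix-valued Rosenblatt process. Under a symmetry condition they wrote this limit as a weighted sum of two Rosenblatt variables, computed the covariance of the two, and suggested a further study of their dependence.

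The estimator compresses two real-valued series into one bit per time step. Its limit compresses a matrix-valued process into a scalar one. It is natural to ask how much is lost. The same question arises throughout the non-central limit theory of Dobrushin and Major (1979) and Taqqu (1979) and its vector-valued extensions (Arcones, 1994; Major, 2019; Düker et al., 2026): given some of the limit processes, which of the others are functions of them? For Gaussian limits, mixing is irreversible. A sum of two independent fractional Brownian motions determines neither summand.

We show that, once unused directions of the noise are discarded, linear symmetry is the only obstruction (Theorem 2.3). This holds for all orders, for different memory parameters in different components, and for arbitrary cross-covariances. For example, if $R_1,R_2$ are independent copies of a Rosenblatt process, then a single path of $R_1+2R_2$ determines the paths of $R_1$ and $R_2$. The same method classifies these limit processes in law (Theorem 2.5).

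The closest earlier result on reconstruction is the reproduction property of Tudor and Viens (2009) and Chronopoulou et al. (2011). It states that the renormalized quadratic variation of a scalar non-Gaussian Hermite process converges in $L^2$ to the Rosenblatt variable driven by the same noise. Clausel et al. (2014) studied quadratic variations of sums of two Hermite processes. Our Lemma A.2 extends this mechanism. It is organized by the response of a functional to a constant shift, as is the power rank of Ho and Hsing (1997). The main work is to determine everything that the mechanism can produce when the noise has several components.

Closest to Theorem 2.5 is Assaad (2026a), who shows that mixed moments under Gaussian covariances $\Sigma\otimes I_d$ determine a polynomial up to orthogonal equivalence. See Assaad (2026b) for a Hilbert space version and for reconstruction from a scalar process. We share the passage from Wick diagrams to orthogonal invariants. In our setting the covariance need not have product form, and it has to be identified as well. The invariant theory we use is classical (Weyl, 1946; compare Schrijver, 2008). Descriptions of subsystems as fixed points of compact groups are familiar in algebraic quantum field theory (Doplicher and Roberts, 1990; Carpi and Conti, 2001), although we use no result from there.

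The article is organized as follows. Section 2 sets up the framework and states the general results, whose proofs are given in the Technical Appendix. Section 3 treats ordinal pattern dependence. Section 4 contains examples, and Section 5 concludes.

## 2. Mathematical framework

Let $(Y_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^d$ with

$$r^{(u,v)}(k):=\mathbb E\big(Y_0^{(u)}Y_k^{(v)}\big)=(L_{u,v}+o(1))\,k^{d_u+d_v-1}\qquad(k\to\infty),\tag{1}$$

where $d_1,\dots,d_d\in(0,\frac12)$; compare Kechagias and Pipiras (2015). The matrix $L$ need not be symmetric. Put $\delta_u=\frac12-d_u$, $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_d)$ and

$$\Gamma(x)=x^{-\Delta}Lx^{-\Delta},\qquad\Gamma(-x)=\Gamma(x)^t\qquad(x>0).$$

The normalized partial sums of $(Y_j)$ converge to a centered Gaussian process $(B(t))_{t\in\mathbb R}$ with $B(0)=0$. Its increments over bounded intervals $J,J'$ satisfy

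$$\mathbb E\big(B(J)B(J')^t\big)=\int_J\int_{J'}\Gamma(y-x)\,\mathrm dy\,\mathrm dx.\tag{2}$$

From now on, $B$ is any continuous process of this kind. **We assume throughout that the covariance matrix of $B(1)$ is non-singular.**

**Definition 2.1.** The *weight* of a monomial $z_1^{\kappa_1}\cdots z_d^{\kappa_d}$ is $\sum_u\kappa_u\delta_u$. A polynomial has weight $w$ if all its monomials do. A non-zero polynomial is *admissible* if it has a weight $w\in(0,\frac12)$.

For an admissible $P$ of weight $w$, define

$$Z_P(t)=\lim_{\varepsilon\downarrow0}\int_0^t:\!P(\phi_\varepsilon(x))\!:\,\mathrm dx,\qquad\phi_\varepsilon(x)=\frac{B(x+\varepsilon)-B(x)}{\varepsilon},\tag{3}$$

where the colons denote Wick products. We also put $Z_0=0$. The limit exists in $L^2$; see Appendix A. The process $Z_P$ has stationary increments, is self-similar with index $H_P=1-w$, and has a continuous version, which we use.

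Up to constants, $P=z_u$ gives a fractional Brownian motion and $P=z_u^k$ a Hermite process of order $k$. The polynomials $z_uz_v$ give the entries of the matrix-valued Rosenblatt process.

**Definition 2.2.** A *model* consists of $B$ and admissible polynomials $P_1,\dots,P_m$. Its *observed process* is $Z=(Z_{P_1},\dots,Z_{P_m})$. The model is *reduced* if no $v\in\mathbb R^d\setminus\{0\}$ satisfies $v^t\nabla P_i\equiv0$ for all $i$. Its *symmetry group* is

$$G=\{g\in GL_d(\mathbb R):\ g\Delta=\Delta g,\ \ gLg^t=L,\ \ P_i\circ g=P_i\text{ for all }i\}.$$

The group $G$ is compact; see Appendix B. Every observed process has a reduced model. Indeed, the directions $v$ with $v^t\nabla P_i\equiv0$ for all $i$ form a $\Delta$-invariant subspace, and one can replace $B$ by its image in the quotient.

**Theorem 2.3.** *Consider a reduced model and an admissible polynomial $Q$. The following are equivalent.*

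*(i) $Z_Q(1)$ is almost surely equal to a measurable function of $(Z(t))_{t\in\mathbb R}$.*

*(ii) $Q\circ g=Q$ for all $g\in G$.*

*(iii) There are $\nu\in\mathbb N$, a polynomial $F$ in $m\nu$ variables and $C<\infty$ such that*

$$\hat Z_N(t)=N^{-H_Q}\sum_{l=0}^{\lfloor Nt\rfloor-1}F\bigg(\Big(N^{H_{P_i}}\Big[Z_{P_i}\Big(\frac{l+j/\nu}{N}\Big)-Z_{P_i}\Big(\frac lN\Big)\Big]\Big)_{1\le i\le m,\ 1\le j\le\nu}\bigg)$$

*converges to $Z_Q(t)$ almost surely, uniformly on $[0,1]$, and*

$$\sup_{0\le t\le1}\|\hat Z_N(t)-Z_Q(t)\|_2\le CN^{1/2-H_Q}.$$

Consider two reduced models with the same $B$ and with groups $G,G'$. Let $\mathcal F,\mathcal F'$ be the completed $\sigma$-fields of their observed processes on $[0,1]$. The theorem gives the Galois correspondence

$$\mathcal F\subset\mathcal F'\iff G\supset G'.$$

**Remark 2.1.** The polynomial $F$ depends on the model and on $Q$. The theorem concerns the processes $Z_Q$. It does not assert that every $G$-invariant random variable is a function of $Z$.

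**Corollary 2.4.** *Let $X_1,\dots,X_d$ be independent non-zero multiples of Hermite processes with a common Hurst index $H\in(\frac12,1)$. The orders are arbitrary, but at most one of them equals $1$. Then the path of $X_u$ on $[0,1]$ is a measurable function of the path of $X_1+\dots+X_d$ on $[0,1]$ if and only if no $X_v$ with $v\ne u$ has the same law as $X_u$.*

The reduced model, and hence the group $G$, is determined by the law of the observed process.

**Theorem 2.5.** *Consider two reduced models with parameters $(\Delta,L,P_1,\dots,P_m)$ and $(\Delta',L',P_1',\dots,P_m')$, in dimensions $d$ and $d'$. Their observed processes have the same law on $[0,1]$ if and only if $d=d'$ and there is an invertible matrix $g$ with*

$$g\Delta=\Delta'g,\qquad gLg^t=L',\qquad P_i=P_i'\circ g\quad(i=1,\dots,m).$$

## 3. Ordinal pattern dependence

The ordinal pattern $\Pi(x_0,\dots,x_h)$ is the permutation that lists the indices in decreasing order of the values. Let $X^{(1)},X^{(2)}$ be two series with increments $Y_j^{(u)}=X_j^{(u)}-X_{j-1}^{(u)}$. The *coincidence indicators* are

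$$\chi_j=\mathbf 1\Big\{\Pi\big(X^{(1)}_{j-1},\dots,X^{(1)}_{j+h-1}\big)=\Pi\big(X^{(2)}_{j-1},\dots,X^{(2)}_{j+h-1}\big)\Big\}=\chi(Y_j,\dots,Y_{j+h-1}).$$

Ordinal pattern dependence is $(p-q)/(1-q)$, where $p=\mathbb E\chi_1$ and $q$ is the value that $p$ would take if the two series were independent. The estimator of $p$ is $\hat p_n=n^{-1}\sum_{j=1}^n\chi_j$. We make the following assumption.

**(L)** The sequence $(Y_j)$ is bivariate, centered, stationary and Gaussian with unit variances. It satisfies (1) with $d_1=d_2=d^*\in(\frac14,\frac12)$. The matrix $L_s=(L+L^t)/2$ is positive definite, and $(Y_1,\dots,Y_k)$ has a non-singular covariance matrix for every $k$.

### 3.1. Joint limits

An *even statistic* is a square-integrable function $f(Y_1,\dots,Y_k)$, for some $k$, with $f(-y)=f(y)$ almost everywhere. Let $Q_f$ be the quadratic Taylor term at $0$ of

$$z\mapsto\mathbb Ef(Y_1+z,\dots,Y_k+z),\qquad z\in\mathbb R^2,$$

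and put

$$S_n^f(t)=n^{-2d^*}\sum_{j=1}^{\lfloor nt\rfloor}\big(f(Y_j,\dots,Y_{j+k-1})-\mathbb Ef(Y_1,\dots,Y_k)\big).$$

Changing all signs reverses both patterns, so $\chi$ is even. We have $S_n^\chi(1)=n^{1-2d^*}(\hat p_n-p)$. Write $Q_\chi(z)=\frac12z^t\tilde\alpha z$. Then $\tilde\alpha$ is the matrix of weights in the limit theorem of Nüßgen and Schnurr (2021).

The next lemma is a joint version of that theorem and of Theorem 1.3 in Major (2019). We include the standard proof.

**Lemma 3.1.** *Under (L), for any finite set of even statistics $f$, the joint finite-dimensional distributions of the processes $S_n^f$ converge to those of the processes $Z_{Q_f}$.*

*Proof.* Put $\delta=\frac12-d^*<\frac14$. The projection of $f$ on the second Wiener chaos is $:\!f_2(Y_1,\dots,Y_k)\!:$, where $f_2$ is the quadratic Taylor term of $y\mapsto\mathbb Ef(Y_1+y_1,\dots,Y_k+y_k)$. Thus $Q_f(z)=f_2(z,\dots,z)$.

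The centered remainder has Hermite rank at least $4$. By Lemma 1 of Arcones (1994), its covariance at lag $l$ is $O(l^{-8\delta})$. Its partial sums therefore have variance $o(n^{2-4\delta})=o(n^{4d^*})$ and are negligible.

Put $\phi_{n,s}(x)=n^\delta Y_{\lceil nx\rceil+s}$. The second chaos part of $S_n^f(t)$ is

$$\int_0^{\lfloor nt\rfloor/n}:\!f_2\big(\phi_{n,0}(x),\dots,\phi_{n,k-1}(x)\big)\!:\,\mathrm dx.$$

The covariance of $\phi_{n,s}(x)$ and $\phi_{n,s'}(y)$ tends to $\Gamma(y-x)$ and is bounded by $C|x-y|^{-2\delta}$. Joint cumulants of these integrals are finite sums of integrals of cyclic products of covariances. The dominating kernel is Hilbert–Schmidt on $[0,1]$, so its cyclic products are integrable. By dominated convergence, the cumulants have the same limits as those of the approximations in (3). Laws in the second chaos have an exponential moment and are thus determined by their cumulants. $\square$

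### 3.2. What the coincidence path determines

**Definition 3.2.** An even statistic $f$ is *recoverable* if for every $\varepsilon>0$ there are $t_1,\dots,t_r\in[0,1]$ and a continuous function $F$ with

$$\limsup_{n\to\infty}\mathbb P\Big(\big|S_n^f(1)-F\big(S_n^\chi(t_1),\dots,S_n^\chi(t_r)\big)\big|>\varepsilon\Big)\le\varepsilon.$$

If $f$ is recoverable, a diagonal argument gives functions $F_n$, depending on the law of $(Y_j)$, such that

$$S_n^f(1)-F_n(\chi_1,\dots,\chi_n)\xrightarrow{\mathbb P}0.$$

**Theorem 3.3.** *Assume (L) and $\det\tilde\alpha\ne0$. Let $f$ be an even statistic.*

*(a) If $\tilde\alpha$ is a multiple of $L_s^{-1}$, then $f$ is recoverable if and only if $Q_f$ is a multiple of $Q_\chi$.*

*(b) If $\tilde\alpha$ is not a multiple of $L_s^{-1}$ and $L_{1,2}=L_{2,1}$, then $f$ is recoverable if and only if $Q_f$ is a linear combination of $z^t\tilde\alpha z$ and $z^tL^{-1}z$.*

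*(c) If $\tilde\alpha$ is not a multiple of $L_s^{-1}$ and $L_{1,2}\ne L_{2,1}$, then $f$ is always recoverable.*

*Proof.* By Lemma 3.1 and the portmanteau theorem, $f$ is recoverable if and only if $Z_{Q_f}(1)$ is a limit in probability of continuous functions of finitely many values of $Z_{Q_\chi}$ on $[0,1]$. The model with the single polynomial $Q_\chi$ is reduced, since $\det\tilde\alpha\neq0$. By Theorem 2.3, recoverability is therefore equivalent to $G$-invariance of $Q_f$.

Choose an orthogonal matrix $O$ such that, in the coordinates $z=L_s^{1/2}Oy$,

$$Q_\chi=\lambda_1y_1^2+\lambda_2y_2^2,\qquad z^tL_s^{-1}z=|y|^2.$$

In these coordinates $L$ becomes $\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix}$, where $\beta=0$ exactly when $L$ is symmetric. So $G$ consists of the orthogonal matrices $g$ that commute with $\operatorname{diag}(\lambda_1,\lambda_2)$ and satisfy $\beta\det g=\beta$.

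In case (a), $G$ contains all rotations, and the invariant quadratic forms are the multiples of $|y|^2$. In case (b), $G=\{\operatorname{diag}(\pm1,\pm1)\}$, and they are spanned by $y_1^2$ and $y_2^2$. In case (c), $G=\{\pm I_2\}$. $\square$

**Example 3.1.** Let $h=1$, so that $\chi_j$ records whether the two series move in the same direction. With $\rho=r^{(1,2)}(0)$, the computation of Nüßgen and Schnurr (2021) gives

$$\tilde\alpha=\frac1{\pi\sqrt{1-\rho^2}}\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}.$$

The determinant is negative. Hence Theorem 3.3 always applies under (L), and case (a) does not occur.

If $L_{1,2}\neq L_{2,1}$, the indicators recover the fluctuations of both sample variances, of the sample covariance, and of $\hat p_n$ for every other pattern order.

Now let $L$ be symmetric. The two Rosenblatt variables $Z^*,Z^{**}$ of Nüßgen and Schnurr correspond to the polynomials $(z_1\mp z_2)^2$. If $L_{1,1}=L_{2,2}$, then $\tilde\alpha$ and $L^{-1}$ span the symmetric matrices with equal diagonal entries, and both variables are recoverable. Otherwise the only such matrices in their span are the multiples of $\tilde\alpha$, and neither variable is recoverable. The condition $L_{1,1}=L_{2,2}$ is also the condition for $B^{(1)}-B^{(2)}$ and $B^{(1)}+B^{(2)}$ to be independent.

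**Remark 3.1.** The negative statements above concern the rescaled path $S_n^\chi$. They do not exclude that other functions of the sequence $(\chi_j)$ carry additional information.

## 4. Examples

**Example 4.1 (An explicit formula).** Let $L=I_2$, $\delta_1=\delta_2=\delta<\frac14$ and $P=z^tAz$ with $A=\operatorname{diag}(\lambda_1,\lambda_2)$. Then $Z_P=\lambda_1R_1+\lambda_2R_2$, where $R_u=Z_{z_u^2}$ are independent Rosenblatt processes. In the notation (4) below,

$$W_{(x,y)}[P,P]=P^2+4|x-y|^{-2\delta}z^tA^2z+2|x-y|^{-4\delta}\operatorname{tr}A^2.$$

Put $J_1=[0,\frac15]$, $J_2=[\frac25,\frac35]$, $J_3=[\frac45,1]$ and

$$c_s=\int_{J_1}\Big(\int_{J_2}-\int_{J_3}\Big)(y-x)^{-s\delta}\,\mathrm dy\,\mathrm dx>0.$$

The proof of Lemma A.2 shows that

$$\frac1{4c_2}\Big(Z_P(J_1)\big(Z_P(J_2)-Z_P(J_3)\big)-2c_4\operatorname{tr}A^2\Big)$$

serves as $F$ in Theorem 2.3 for $Q=z^tA^2z$. We thus recover $\lambda_1^2R_1+\lambda_2^2R_2$. If $\lambda_1,\lambda_2$ are distinct and non-zero, a linear system then gives $R_1$ and $R_2$.

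**Example 4.2 (Mixed memory).** Let $d=2$, $d_1\ne d_2$ and $d_1+d_2>\frac12$. Suppose that only the off-diagonal entry $Z_{z_1z_2}$ is observed. Then $G=\{\pm I_2\}$ for every $L$. So this entry determines the Rosenblatt process of each component with $d_u>\frac14$, even if the components are independent.

**Example 4.3 (A non-commutative group).** Let $L=I_d$, $d\ge3$, $\delta_1=\dots=\delta_d<\frac16$ and $P=\sum_uz_u^3$. By the argument in Appendix C, $G$ is the group of permutation matrices. No summand can be recovered. However, $Z_Q$ can be recovered for every admissible symmetric polynomial $Q$, for instance for $\sum_uz_u$ and $\sum_{u<v}z_uz_v$.

**Example 4.4 (Generalized Hermite processes).** Let $\mathsf W$ be a Brownian motion, and let $\gamma_1,\dots,\gamma_k\in(-1,-\frac12)$ satisfy $\sum_j\gamma_j>-\frac{k+1}2$. Consider the multiple Wiener–Itô integral

$$\int_{\mathbb R^k}'\int_0^t\prod_{j=1}^k(x-y_j)_+^{\gamma_j}\,\mathrm dx\ \mathsf W(\mathrm dy_1)\cdots\mathsf W(\mathrm dy_k).$$

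Bai and Taqqu (2014) evaluated third moments for $k=2$ to show that this class is larger than the class of Hermite processes. Take one component $B^{(u)}(t)=\int\int_0^t(x-y)_+^{d_u-1}\mathrm dx\,\mathsf W(\mathrm dy)$ for each distinct exponent $d_u-1$. This gives a reduced model in which the process above is $Z_P$ for a monomial $P$. By Theorem 2.5, its law determines the unordered list $\gamma_1,\dots,\gamma_k$, even if the process is multiplied by an unknown non-zero constant.

## 5. Conclusion and outlook

For reduced models, we have determined which Hermite-type limits are functions of a given finite family, and when two families have the same law. For ordinal pattern dependence of order one under (L), the scalar limit process always determines at least two independent linear combinations of the entries of the Rosenblatt matrix. Under asymmetric cross-correlations it determines the whole matrix.

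Several questions remain. The reconstruction uses the model parameters, and a version with estimated parameters and finite-sample rates would be of practical interest. For $h\ge2$ we have assumed that $\tilde\alpha$ is non-singular, and we have not characterized when this holds. Finally, one may ask for which models the observed $\sigma$-field contains all $G$-invariant events.

# Technical Appendix

## A. Preliminary results

For polynomials $V_1,\dots,V_k$ on $\mathbb R^d$ and distinct real numbers $x_1,\dots,x_k$, define

$$W_x[V_1,\dots,V_k](z)=\exp\Big(\sum_{i<j}\nabla_i^t\,\Gamma(x_j-x_i)\nabla_j\Big)\prod_{i=1}^kV_i(\zeta_i)\,\Big|_{\zeta_1=\dots=\zeta_k=z}.\tag{4}$$

Here $\nabla_i$ is the gradient in $\zeta_i\in\mathbb R^d$, and the exponential series terminates.

We use two standard facts (Janson, 1997, Chapters 3 and 5). The first is Wick's formula. For centered jointly Gaussian vectors $\xi_i$, the moment $\mathbb E\prod_i:\!V_i(\xi_i)\!:$ is given by (4) at $z=0$, with $\mathbb E(\xi_i\xi_j^t)$ in place of $\Gamma(x_j-x_i)$. The second is that all $L^r$ norms, $1\le r<\infty$, are equivalent on a finite sum of Wiener chaoses.

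For $0<s<1$, the average of $|\cdot|^{-s}$ over an interval containing $x$ is at most $C_s|x|^{-s}$. Hence the covariance of $\phi_\varepsilon^{(u)}(x)$ and $\phi_{\varepsilon'}^{(v)}(y)$ is bounded by $C|x-y|^{-\delta_u-\delta_v}$. It tends to $\Gamma_{u,v}(y-x)$ for $x\ne y$. If $P$ has weight $w<\frac12$, the covariance of the integrands in (3) is thus bounded by the integrable function $C|x-y|^{-2w}$. By dominated convergence, (3) converges in $L^2$, and hence in every $L^r$.

Passing to the limit in Wick's formula gives, for admissible $V_i$,

$$\mathbb E\prod_{i=1}^kZ_{V_i}(J_i)=\int_{J_1\times\dots\times J_k}W_x[V_1,\dots,V_k](0)\,\mathrm dx.\tag{5}$$

This holds for pairwise disjoint compact intervals, and for arbitrary compact intervals if $k=2$.

The process $N^{I_d-\Delta}B(\cdot/N)$ has the same law as $B$. Using it in (3) yields $N^{H_P}Z_P(\cdot/N)$. So the processes $Z_P$ are jointly self-similar, and their increments are jointly stationary. Continuity follows from Kolmogorov's criterion. If $g$ commutes with $\Delta$, using $gB$ in (3) yields $Z_{P\circ g}$.

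Put $\langle U,V\rangle=W_{(0,1)}[U,V](0)$. This bilinear form need not be symmetric.

**Lemma A.1.** *If $U\ne0$ has weight $w\in[0,\frac12)$, then $\langle U,U\rangle>0$. If $w>0$, then also $\mathbb EZ_U(1)^2>0$.*

*Proof.* For $w=0$, $U$ is a constant and $\langle U,U\rangle=U^2$. For $w>0$, (5) gives

$$\mathbb EZ_U(J)^2=\frac{\langle U,U\rangle\,|J|^{2-2w}}{(1-w)(1-2w)}.$$

Suppose that this vanishes. Let $\xi=\sum_jc_j^tB(J_j)$ be a finite sum, and put $h_\xi(x)=\sum_j\int_{J_j}\Gamma(y-x)c_j\,\mathrm dy$. This function is continuous. The Gaussian shift formula gives

$$0=\mathbb E\big(Z_U(J)e^{\xi-\mathbb E\xi^2/2}\big)=\int_JU(h_\xi(x))\,\mathrm dx$$

for all $J$, so $U(h_\xi(0))=0$. The vectors $h_\xi(0)$ form a linear space. If $v$ is orthogonal to it, then $v^t\Gamma\equiv0$. By (2), $v^tB(1)=0$, and hence $v=0$. Thus $U$ vanishes on $\mathbb R^d$, a contradiction. $\square$

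Fix a model. Let $\mathcal R$ be the linear span of $1$ and of all polynomials $W_x[V_1,\dots,V_k]$ with $k\ge1$, $V_i\in\{P_1,\dots,P_m\}$ and $x_1<\dots<x_k$.

**Lemma A.2.** *Every admissible $Q\in\mathcal R$ satisfies statement (iii) of Theorem 2.3.*

*Proof.* Consider products $\prod_iZ_{V_i}(J_i)$ with pairwise disjoint compact intervals $J_i\subset[0,1]$ whose endpoints are rational. Define the *response* of such a product to be the polynomial

$$\int_{J_1\times\dots\times J_k}W_x[V_1,\dots,V_k]\,\mathrm dx.$$

The empty product has response $1$. We extend the definition to formal linear combinations.

Let $\mathcal R_0$ be the space of responses obtained with $V_i\in\{P_1,\dots,P_m\}$. Its elements of bounded degree form a finite-dimensional, hence closed, space. Shrinking the intervals shows that $W_x\in\mathcal R_0$ whenever all $x_i\in(0,1)$. For general $x$, translation invariance gives $W_{sx}\in\mathcal R_0$ for all small $s>0$. Now $W_{sx}$ is a finite sum of distinct powers of $s$ with polynomial coefficients. These powers are linearly independent on every interval, so all coefficients lie in $\mathcal R_0$. Hence $\mathcal R\subset\mathcal R_0$.

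Choose a combination $\Phi$ of products of observed increments with response $Q$. It is a polynomial $F$ in the values $Z_{P_i}(j/\nu)$, for some $\nu$. The expression

$$\Psi=\Phi-Z_Q([0,1])$$

has response zero. Let $\Psi_l$ be obtained from $\Psi$ by translating all intervals by $l$.

For $l\ge2$, formula (5) expresses $\mathbb E(\Psi_0\Psi_l)$ as a combination of integrals of terms $W_{(x,y+l)}[V,V'](0)$. Here $V$ and $V'$ are the lists of polynomials of two products in $\Psi$. Each term is a polynomial with bounded coefficients in the entries of the matrices

$$\Gamma(l+y_j-x_i)=\Gamma(l)+O(l^{-1-2\delta_*}),\qquad\delta_*=\min_u\delta_u.$$

Replace all these matrices by $\Gamma(l)$. The operator connecting the two lists becomes $\exp\big((\sum_i\nabla_i)^t\Gamma(l)\sum_j\nabla_j'\big)$. By the chain rule, the term becomes

$$\exp\big(\nabla_z^t\Gamma(l)\nabla_{z'}\big)\,W_x[V](z)\,W_y[V'](z')\Big|_{z=z'=0}.$$

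After integration and summation this vanishes, because $\Psi$ has response zero. Therefore $\mathbb E(\Psi_0\Psi_l)=O(l^{-1-2\delta_*})$, and so $\|\sum_{l=0}^{n-1}\Psi_l\|_2\le C\sqrt n$.

By joint self-similarity, $\hat Z_N(n/N)-Z_Q(n/N)$ has the law of $N^{-H_Q}\sum_{l=0}^{n-1}\Psi_l$. This gives the $L^2$ bound at the points $n/N$, $n\le N$. Between these points the additional error is $O(N^{-H_Q})$. By equivalence of norms,

$$\mathbb E\max_{n\le N}\big|\hat Z_N(n/N)-Z_Q(n/N)\big|^r\le C_rN^{1+r(1/2-H_Q)}.$$

This is summable in $N$ for large $r$. The Borel–Cantelli lemma and the continuity of $Z_Q$ give almost sure uniform convergence. $\square$

## B. Proof of Theorem 2.3

The main task is to show that $\mathcal R$ contains every $G$-invariant polynomial.

Let $w_i$ be the weight of $P_i$, and let $\mathcal D=\{\delta_1,\dots,\delta_d\}$. For $a\in\mathcal D$, let $E_a$ be the eigenspace of $\Delta$ for the eigenvalue $a$, and let $\pi_a$ be the coordinate projection onto $E_a$. Put $L_{ab}=\pi_aL\pi_b$, $L^+=L$ and $L^-=L^t$.

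By (2), $L_{aa}+L_{aa}^t$ is a positive multiple of the covariance matrix of $\pi_aB(1)$. It is therefore positive definite on $E_a$. After a linear change of coordinates within each $E_a$, we may assume that

$$L_{aa}+L_{aa}^t=2\pi_a\qquad(a\in\mathcal D).\tag{6}$$

Then $G$ is a closed subgroup of $O(d)$, and $L_{aa}$ is invertible on $E_a$.

A *complete contraction* of a collection of tensors is formed by taking a tensor product of copies of them, grouping all indices into pairs, setting the indices in each pair equal, and summing. Write $D^jP(z)$ for the tensor of derivatives of order $j\ge0$.

**Lemma B.1.** *In a reduced model satisfying (6), every complete contraction of the tensors $D^jP_i(z)$, $L$ and $\pi_a$ belongs to $\mathcal R$, as a function of $z$.*

*Proof.* For $\omega\ge0$, let $T_\omega(\xi,\eta)$ be the part of $\exp(\xi^tL\eta)$ of total weight $\omega$ in $(\xi,\eta)$. It is a polynomial, and

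$$\exp\big(\xi^t\Gamma(x)\eta\big)=\sum_\omega x^{-\omega}T_\omega(\xi,\eta)\qquad(x>0).$$

A *diagram* consists of the following data.

- Finitely many *vertices* at distinct real positions, each carrying one of $P_1,\dots,P_m$.
- One *bond* $T_{\omega_{ij}}(\nabla_i,\nabla_j)$ for each pair of vertices with $i$ to the left of $j$. Unless stated otherwise, $\omega_{ij}=0$, so that the bond equals $1$.
- Finitely many *lines* $\nabla_i^tA\nabla_j$, where $A$ is a matrix. Repeated lines and the case $i=j$ are allowed.

The *value* of a diagram is obtained as in (4). We apply all bonds and lines to the product of the vertex polynomials and then set all variables equal to $z$.

Call a set of matrices *available* if every diagram whose lines use only these matrices has its value in $\mathcal R$. An available set remains available when transposes and linear combinations are added.

*Step 1: diagrams without lines have values in $\mathcal R$.* For $x_1<\dots<x_k$,

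$$W_x[V_1,\dots,V_k]=\sum_\omega W^\omega\prod_{i<j}(x_j-x_i)^{-\omega_{ij}},\tag{7}$$

where $W^\omega$ is the value of the diagram with bond weights $\omega=(\omega_{ij})$. Each vertex polynomial has weight less than $\frac12$. Hence only finitely many arrays $\omega$ contribute, and all their entries lie in $[0,1)$.

The corresponding functions of $x$ are linearly independent. To see this, continue them analytically along paths in $\mathbb C^k$ that avoid the hyperplanes $\{x_i=x_j\}$. A loop that winds once around one hyperplane, and around no other, multiplies the function with index $\omega$ by $e^{-2\pi\mathrm i\omega_{ij}}$. Distinct arrays thus give joint eigenvectors with distinct systems of eigenvalues.

Consequently, a linear functional that vanishes on $\mathcal R$ vanishes on each $W^\omega$. So $W^\omega\in\mathcal R$.

*Step 2: links.* A *link of type* $a\in\mathcal D$ consists of two new vertices, both carrying $P_i$, joined by the bond of weight $2(w_i-a)$. It is always summed over all $i$ with $w_i\ge a$. After this bond has been applied, the remaining polynomial in the variables of the two vertices has total weight $2a$. This has two consequences.

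- Further derivatives of total weight greater than $2a$ annihilate the link.
- Suppose that $\delta_u=\delta_v=a$, and that $\partial_u$ is applied at the left vertex and $\partial_v$ at the right vertex. Then the link becomes the constant
$$(M_a)_{u,v}=\sum_i\langle\partial_uP_i,\partial_vP_i\rangle.$$

We regard $M_a$ as a matrix supported on $E_a$. For $e\in E_a\setminus\{0\}$, the polynomial $e^t\nabla P_i$ is zero or has weight $w_i-a$. Since the model is reduced, it is non-zero for some $i$. By Lemma A.1, $e^tM_ae>0$. Hence $M_a$ is invertible on $E_a$.

If a matrix $K$ is supported and invertible on $E_a$, the Cayley–Hamilton theorem gives a finite relation

$$\pi_a=\sum_{r\ge1}c_rK^r.\tag{8}$$

*Step 3: the set of all $L_{bc}$ is available.* We use induction over $a\in\mathcal D$ in increasing order. Assume that $\{L_{bc}:\min(b,c)<a\}$ is available. For the smallest $a$ this is Step 1.

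Let $T^a_\omega$ be the part of weight $\omega$ of

$$\exp\Big(\sum_{b,c\ge a}\xi^tL_{bc}\eta\Big)=\exp\Big(-\sum_{\min(b,c)<a}\xi^tL_{bc}\eta\Big)\exp(\xi^tL\eta).$$

The right-hand side shows that $T_\omega^a$ is a linear combination of ordinary bonds multiplied by available lines. We may therefore use $T^a_\omega$ in place of any bond without leaving $\mathcal R$. Note that $T^a_{2a}(\xi,\eta)=\xi^tL_{aa}\eta$.

Let $i,j$ be vertices of a diagram, possibly equal. Fix $c\ge a$ in $\mathcal D$, a sign $\pm$ and $r\ge1$. Add a path

$$i=y_0,\ y_1,\ \dots,\ y_{2r},\ y_{2r+1}=j$$

with new interior vertices, arranged as follows.

- For $s=1,\dots,r$, the vertex $y_{2s-1}$ lies to the right of $y_{2s-2}$, and the two are joined by $T^a_{2a}$.
- For $s=1,\dots,r$, the vertex $y_{2s}$ lies to the left of $y_{2s-1}$, and the two form a link of type $a$.
- The vertex $j$ lies to the right of $y_{2r}$ for the sign $+$, and to its left for the sign $-$. The two are joined by $T^a_{a+c}$.

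Steps in both directions occur. So such positions exist wherever $i$ and $j$ lie, and they can be chosen distinct from each other and from all other positions.

Each monomial of the last bond has equally many derivatives at its two ends, and each derivative has weight at least $a$. The last link already receives a derivative of weight $a$ at $y_{2r-1}$. By Step 2, only the monomials with a single derivative of weight $a$ at $y_{2r}$ survive. Their derivative at $j$ has weight $c$. So the last bond acts as $\nabla_{y_{2r}}^t\pi_aL^\pm\pi_c\nabla_j$.

The whole path therefore acts as the line

$$\nabla_i^t\,K^r\pi_aL^\pm\pi_c\,\nabla_j,\qquad K=L_{aa}M_a^t.$$

The matrix $K$ is invertible on $E_a$. By (8), a linear combination of such paths acts as the line with matrix $\pi_aL^\pm\pi_c$. Any number of these lines can be produced at the same time, using separate new vertices for each. This completes the induction.

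*Step 4: arbitrary products and traces.* By Step 3 and (6), the matrices $\pi_bL^\pm\pi_c$ and $\pi_a$ form an available set. Join $r$ links of type $a$, each traversed from left to right, by lines with matrix $\pi_a$. Placed between two lines that meet it in the block $E_a$, this chain acts as $M_a^r$. By (8), a linear combination of such chains acts as $\pi_a$.

Insert this combination at each interior projection of a word

$$\pi_{a_0}L^\pm\pi_{a_1}L^\pm\cdots L^\pm\pi_{a_s}.$$

This produces the line whose matrix is the word. Since $\sum_a\pi_a=I_d$, these words span the algebra $\mathcal A$ generated by $L$, $L^t$ and the $\pi_a$. Hence $\mathcal A$ is available.

For $A\in\mathcal A$, join the two ends of the same combination of chains by the line with matrix $\pi_aA\pi_a$. This produces the factor $\operatorname{tr}(\pi_aA)$. Summing over $a$ gives $\operatorname{tr}A$.

Finally, consider a complete contraction. Follow each index of a derivative tensor through the matrices until it reaches an index of a derivative tensor again. This writes the contraction as the value of a diagram with lines from $\mathcal A$, multiplied by traces of elements of $\mathcal A$. It therefore belongs to $\mathcal R$. $\square$

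Let $\Theta$ be the vector space of tuples $\theta=(U_1,\dots,U_m,\Lambda,(\Lambda_a)_{a\in\mathcal D})$. Here the $U_i$ are polynomials with $\deg U_i\le\deg P_i$, and $\Lambda,\Lambda_a$ are $d\times d$ matrices. The group $O(d)$ acts on $\Theta$ by $U\mapsto U\circ g^{-1}$ on polynomials and by conjugation on matrices. Put

$$\theta_z=\big(P_1(\cdot+z),\dots,P_m(\cdot+z),L,(\pi_a)_a\big).$$

The stabilizer of $\theta_0$ is $G$, and $g\theta_z=\theta_{gz}$ for $g\in G$.

**Lemma B.2.** *In a reduced model satisfying (6), every $G$-invariant polynomial $Q$ has the form $Q(z)=\Upsilon(\theta_z)$ for an $O(d)$-invariant polynomial $\Upsilon$ on $\Theta$.*

*Proof.* *Step 1: a $G$-invariant representation.* We claim that the polynomials $P_i$ and their partial derivatives of all orders generate $\mathbb R[z]$ as a unital algebra. Suppose that this algebra contains all coordinates of weight less than $a$. Consider the derivatives $\partial^\kappa P_i$ for multi-indices $\kappa$ of weight $w_i-a$. Each is a linear form on $E_a$ plus a polynomial in the coordinates of smaller weight. So these linear forms belong to the algebra.

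If all of them vanish at $e\in E_a$, then every coefficient of every $e^t\nabla P_i$ vanishes, and hence $e=0$. The forms therefore span the dual of $E_a$. The claim follows by induction over $a$.

Consequently $Q(z)=R(\theta_z)$ for some polynomial $R$ on $\Theta$. Averaging over $G$ preserves this identity, so we may assume that $R$ is $G$-invariant.

*Step 2: extension to $O(d)$.* Let $\mathcal V$ be the space of polynomials on $\Theta$ of degree at most $\deg R$. The map $g\theta_0\mapsto R\circ g^{-1}\in\mathcal V$ is well defined and continuous on the compact orbit of $\theta_0$. Approximate it uniformly there by a polynomial map $\varphi:\Theta\to\mathcal V$, and put

$$\Xi(\theta,\theta')=\int_{O(d)}\varphi(g\theta)(g\theta')\,\mathrm dg.$$

Then $\Xi$ is an $O(d)$-invariant polynomial on $\Theta\times\Theta$, and $\Xi(\theta_0,\cdot)$ is arbitrarily close to $R$. As $\varphi$ ranges over all polynomial maps, the polynomials $\Xi(\theta_0,\cdot)$ form a linear subspace of the finite-dimensional space $\mathcal V$. This subspace is closed. Hence $\Xi(\theta_0,\cdot)=R$ for some invariant $\Xi$.

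*Step 3: obtaining $\theta_0$ from $\theta_z$.* As a function of $s>0$, $P_i(s^\Delta y+z)$ is a combination of finitely many fixed powers of $s$. The coefficient of $s^{w_i}$ is $P_i(y)$. So there are finitely many $s_j>0$ and $c_{ij}\in\mathbb R$ with

$$\sum_jc_{ij}P_i(s_j^\Delta y+z)=P_i(y)\qquad\text{for all }y,z.$$

Define $\tau:\Theta\to\Theta$ by keeping the matrices and replacing $U_i$ by $\sum_jc_{ij}\,U_i\circ\big(\sum_as_j^a\Lambda_a\big)$. This map is polynomial and $O(d)$-equivariant, and $\tau(\theta_z)=\theta_0$. Thus $\Upsilon(\theta)=\Xi(\tau(\theta),\theta)$ has the required properties. $\square$

*Proof of Theorem 2.3.* (ii)$\Rightarrow$(iii). We use the first fundamental theorem for the orthogonal group (Weyl, 1946, Chapter II): every $O(d)$-invariant polynomial in finitely many tensors is a linear combination of complete contractions of these tensors. Identify each polynomial in $\theta$ with its derivative tensors at $0$. By Lemma B.2, $Q$ is then a linear combination of complete contractions of $D^jP_i(z)$, $L$ and $\pi_a$. By Lemma B.1, $Q\in\mathcal R$. Lemma A.2 gives (iii).

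(iii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(ii). Suppose that $Z_Q(1)=\psi(Z)$ almost surely, and let $g\in G$. The process $gB$ has the same law as $B$ and yields the same observed process. Hence $Z_{Q\circ g}(1)=\psi(Z)=Z_Q(1)$ almost surely. The polynomial $Q\circ g$ has the same weight as $Q$, so Lemma A.1 gives $Q\circ g=Q$. $\square$

## C. Proof of Corollary 2.4

Suppose that $X_u$ and $X_v$ have the same law for some $v\neq u$, and that $X_u=\psi(\sum_jX_j)$. Exchanging the two summands gives $X_v=\psi(\sum_jX_j)=X_u$. This contradicts their independence.

Conversely, suppose that no other summand has the law of $X_u$. Let $k_v$ be the order of $X_v$. We realize the summands as $X_v=Z_{c_vz_v^{k_v}}$, with $c_v\ne0$, $L=I_d$ and $\delta_v=(1-H)/k_v$. The polynomial $P=\sum_vc_vz_v^{k_v}$ has weight $1-H$. The model is reduced because at most one order equals $1$.

Every $g\in G$ is orthogonal. It preserves each block of coordinates of equal order $k$, and the part of $P$ belonging to that block. Consider the block of $u$.

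- If $k=1$, the block is one-dimensional and $g$ fixes $z_u$.
- If $k=2$, then $g$ commutes with $\operatorname{diag}(c_v)$ on the block. The eigenvalue $c_u$ is simple, so $g$ fixes $z_u^2$.
- If $k\ge3$, the Hessians of $P$ on the block span the diagonal matrices. Conjugation by $g$ preserves this span, so $g$ is a signed permutation on the block. It therefore permutes the terms $c_vz_v^k$. If it maps term $u$ to term $v$, then $X_u$ and $X_v$ have the same law, so $v=u$.

In each case $c_uz_u^{k_u}$ is $G$-invariant, and Theorem 2.3 applies. $\square$

## D. Proof of Theorem 2.5

If $g$ exists, then $B'$ has the law of $gB$, and the observed processes have the same law.

Conversely, assume equality in law, and normalize both models as in (6). Comparing the variances of $Z_{P_i}(t)$ and $Z'_{P_i'}(t)$, which are positive by Lemma A.1, shows that $w_i=w_i'$. By (5) with shrinking intervals,

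$$W_x[P_{i_1},\dots,P_{i_k}](0)=W'_x[P'_{i_1},\dots,P'_{i_k}](0)\qquad(0<x_1<\dots<x_k<1).$$

The functions in (7) are linearly independent on this open set. Hence corresponding diagrams without lines have the same value at $z=0$ in the two models.

Steps 2–4 of Lemma B.1 express each complete contraction, including its trace factors, as a linear combination of diagrams without lines. This combination depends on the model only through the weights $w_i$, the set $\mathcal D$ and the coefficients in (8).

We can carry out these steps for both models at once. Use the set $\mathcal D\cup\mathcal D'$, with $E_a=\{0\}$ in a model where $a$ does not occur. To obtain common coefficients in (8), apply the Cayley–Hamilton theorem to $K\oplus K'$ and to $M_a\oplus M_a'$ on $E_a\oplus E_a'$. It follows that corresponding complete contractions agree at $z=0$.

In particular, $\operatorname{tr}\pi_a=\operatorname{tr}\pi_a'$ for all $a$, so $d=d'$. Regard $\theta_0$ and $\theta_0'$ as points of one space $\Theta$, with index set $\mathcal D\cup\mathcal D'$ and a common bound on the degrees. By the first fundamental theorem, all $O(d)$-invariant polynomials agree at these two points.

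Invariant polynomials separate distinct orbits. Indeed, one can approximate by a polynomial the function equal to $0$ on one orbit and to $1$ on the other, and then average over $O(d)$. Hence $\theta_0'=g\theta_0$ for some $g\in O(d)$. This means

$$P_i'=P_i\circ g^{-1},\qquad L'=gLg^t,\qquad\pi_a'=g\pi_ag^{-1}.$$

The last identities give $g\Delta=\Delta'g$. Undoing the normalizations completes the proof. $\square$
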